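# The Final Approach of Non-Holonomic Vehicles under Tailored MPC: The Degree of the Cost Decides the Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) can park non-holonomic vehicles with stage costs that are homogeneous in privileged coordinates. The known stability theorems allow any degree $d$ for such a cost. This paper shows that $d$ determines how the vehicle lines up with the parking axis. We treat a class of two-input vehicles with degree of non-holonomy $r$, including the unicycle, the front-wheel driven car, and the unicycle with one or two trailers. The results hold for nominal continuous-time MPC without terminal conditions, for $d>r$, for all positive weights and all horizons exceeding the sampling time, and for initial states near the setpoint in a cone around the axis. The remaining distance $|s|$ along the axis then decays exponentially. If $d<2r$, all other errors vanish in finite time. For $d\ge 2r$, this happens at most from a set of initial states with density zero at the axis. On all other trajectories, the hard-to-control errors have size $\exp(-\Theta(|s|^{-1/(r-1)}))$ if $d=2r$, and the hardest one has exact order $r+2r/(d-2r)$ in $|s|$ if $d>2r$. The nilpotent approximation used to design the cost misses this distinction, since it aligns in finite time for every $d>r$.

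## 1 Introduction

Many parking and docking maneuvers end with an almost straight stretch. What happens on this stretch matters in practice. An error along the driving direction is easily removed afterwards, whereas a lateral offset or a misaligned trailer calls for a new maneuver. One would therefore like to know how small these errors are compared with the distance still to be driven.

For model predictive control (MPC) without terminal conditions, research has concentrated on whether the vehicle converges at all. Müller and Worthmann [2] showed that quadratic costs can fail for the unicycle, while a cost with mixed exponents succeeds [3]. Coron, Grüne, and Worthmann [4] explained this success through homogeneous approximations. Rosenfelder, Ebel, Krauspenhaar, and Eberhard [1] turned that theory into a design procedure, in which a privileged coordinate of weight $j$ receives the exponent $d/j$. Krendelsberger et al. [5] recently simplified the procedure and extended it to dynamic models. Their theorem gives local asymptotic stability for every $d>0$ if the horizon is long enough. These results measure all coordinates by one homogeneous quantity, so they do not compare the lateral errors with the longitudinal one.

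Two observations in [1] suggest a finer question. First, the vehicles are seen to remove the hard-to-control errors early and then to reach the setpoint along the driving axis. Second, the exponents are divided by their greatest common divisor before implementation, which for two trailers lowers $d$ from 48 to 12. How closely does the vehicle follow the axis, and does the answer depend on $d$? To our knowledge, this question has not been studied.

We answer it for $d>r$, where $r$ is the degree of non-holonomy, for a class of vehicles containing all four examples of [1], and for trajectories that start near the setpoint in a cone around the axis. The main contribution is a threshold at $d=2r$. Below it, the vehicle reaches the axis in finite time. At the threshold the contact with the axis is exponentially flat, and above it the contact has an explicit finite order. In these two cases, upper and lower bounds match on every trajectory that does not reach the axis in finite time, and the exceptions have density zero at the axis. Secondly, we show that the nilpotent approximation has no such threshold. Thirdly, we show that tuning the weights brings arbitrarily wide cones within the scope of the result. Finally, we compute the exact constant in the decay law for the unicycle cost of [3].

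Several ideas come from earlier work. Dividing the lateral coordinates by powers of the longitudinal one is the $\sigma$-process used by Astolfi [7]. For autonomous variational problems with two power-law terms, the dependence of compact support and decay rates on the exponents was studied by Bernis [8, 9], and our decay estimate is an energy argument in that tradition. The time scale at the threshold is familiar from cheap linear-quadratic control [10]. In the present problem, however, the decisive term does not appear in the stage cost, its coefficient tends to zero along the trajectory, and the estimates must survive replanning. Faster-than-exponential convergence can also be obtained from feedback designed for that purpose, see, e.g., [6]. Here the controller of [1] is analyzed without modification.

Section 2 states the problem and separates the cost of driving along the axis from the cost of misalignment. Section 3 estimates the latter for a single prediction. Section 4 derives the closed-loop behavior, and Section 5 applies the result to wheeled vehicles.

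## 2 Tailored costs near the parking axis

Let $r\ge2$. We consider systems with longitudinal position $s\in\mathbb R$, lateral state $y\in\mathbb R^r$, and dynamics

$$
\dot s=a(y)v,\qquad \dot y_1=\omega,\qquad \dot y_j=b_j(y)v,\quad j=2,\dots,r. \tag{1}
$$

We call (1) a *vehicle* if the following assumptions hold.

* **(A1)** The functions $a$ and $b_j$ are smooth and globally Lipschitz, and $|a|\le1=a(0)$. If $y_i$ is given the weight $i$, every monomial in the Taylor series of $b_j(y)-y_{j-1}$ at $0$ has weighted degree at least $j$.
* **(A2)** Near $y=0$, it holds that $1-a(y)\ge c_ay_1^2$ for some $c_a>0$.

By (A1), the coordinates are privileged with weights $(1,1,2,\dots,r)$. The nilpotent approximation is the *chained system*, given by $a\equiv1$ and $b_j=y_{j-1}$. Assumption (A2) says that a driven wheel which points away from the axis makes less progress along it. Appendix A verifies both assumptions for the examples of [1]. To treat both kinds of system together, we set $\chi=1$ for a vehicle and $\chi=0$ for the chained system.

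The tailored stage cost of degree $d$ is

$$
\ell=q_0|s|^d+\sum_{j=1}^r q_j|y_j|^{d/j}+\rho_0|v|^d+\rho_1|\omega|^d \tag{2}
$$

with arbitrary positive weights. We assume $d>r$ throughout, which is exactly the range in which $\ell$ is $C^1$. The smallest exponent is denoted by $p=d/r$.

Fix a sampling time $\delta>0$, a horizon $T>\delta$, and a closed convex input set $\mathcal U\subseteq\mathbb R^2$ with $0$ in its interior. At each instant $k\delta$, the controller minimizes the integral of $\ell$ over the horizon among all measurable $\mathcal U$-valued inputs, and applies a minimizer for the duration $\delta$. Minimizers exist by the direct method. They need not be unique, and all statements hold for every choice.

A hat removes the first component of a lateral vector, so $\hat y=(y_2,\dots,y_r)$ collects the hard-to-control coordinates. For $s\neq0$, define

$$
E=\max_{1\le j\le r}\frac{|y_j|}{|s|^j},\qquad M=\max_{2\le j\le r}\frac{|y_j|}{|s|^j},\qquad
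\mathcal C=\{0<|s|<\varepsilon_0,\ E<\kappa\}.
$$

The set $\mathcal C$ is a truncated cone, with respect to the weighted dilations, around the *axis* $\{y=0\}$. A trajectory *lands* if $y(t)=0$ for all sufficiently large $t$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on the system and the controller, but not on the state or the minimizer, and they remain valid when $\kappa$ or $\varepsilon_0$ is decreased. We write $f\asymp g$ for $cg\le f\le Cg$.

### 2.1 Normalization

The substitution $(s,y_j,v,\omega)\mapsto(-s,(-1)^jy_j,-v,-\omega)$ preserves the assumptions and the cost, so we may assume $s<0$. Let

$$
\Lambda_h=\operatorname{diag}(h,\dots,h^r),\qquad a^h(Y)=a(\Lambda_hY),\qquad b_j^h(Y)=h^{1-j}b_j(\Lambda_hY).
$$

By (A1), these functions are smooth in $(h,Y)$, including at $h=0$. For bounded $Y$ and $0\le h\le1$,

$$
|b_j^h(Y)-Y_{j-1}|\le Ch|Y|,\qquad 0\le1-a^h(Y)\le C\chi\,(h^2Y_1^2+h^4|\hat Y|^2). \tag{3}
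$$

At a sampling instant, let $\varepsilon$ be the current value of $|s|$, reset the clock to zero, and write

$$
s=\varepsilon\sigma,\qquad y=\Lambda_\varepsilon\eta,\qquad v=\varepsilon\nu,\qquad\omega=\varepsilon w.
$$

After division by $\varepsilon^d$, the optimal control problem has the same stage cost, the coefficients $a^\varepsilon,b_j^\varepsilon$, the input set $\mathcal U/\varepsilon$, and the initial value $\sigma(0)=-1$.

**Lemma 1.** *Let $\varepsilon_n\to0$ and $\eta_n(0)\to\eta^0$. Any corresponding sequence of normalized minimizers has a subsequence whose states and inputs converge uniformly on $[0,T]$. The limit is a minimizer for the chained system with unconstrained inputs and initial state $(-1,\eta^0)$.*

*Proof.* Comparison with the zero input bounds the optimal inputs in $L^d$. The chained system is triangular, so its trajectories under these inputs are uniformly bounded. By (3) and Gronwall's inequality, the normalized trajectories differ from them by $O(\varepsilon_n)$.

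Since the endpoint is free, the maximum principle holds in normal form with zero terminal adjoint. The adjoint equation is linear with coefficients bounded in $L^1$, so the adjoints are uniformly bounded. The unconstrained optimizer of the Hamiltonian is a continuous function of $\varepsilon$, the state, and the adjoint. It is therefore bounded, lies in $\mathcal U/\varepsilon_n$ for large $n$, and equals the optimal input.

States and adjoints are thus uniformly Lipschitz, and the Arzelà–Ascoli theorem gives the convergence. Every bounded input is admissible for large $n$, so the limit is at least as good as any bounded input. Such inputs are dense in $L^d$, which proves optimality. ∎

### 2.2 The excess cost

Define $P=\rho_0\lambda^{d-1}\ge0$ on $[0,T]$ by

$$
-\dot P=q_0-(d-1)\rho_0\lambda^d,\qquad P(T)=0.
$$

The function $\lambda$ is continuous, and it is positive on $[0,T)$. Along any normalized trajectory, put $e=\ell+\frac{\mathrm d}{\mathrm dt}(P|\sigma|^d)$, that is,

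$$
e=\rho_0\Big[|\nu|^d+d\lambda^{d-1}|\sigma|^{d-2}\sigma\,a^\varepsilon\nu+(d-1)|\lambda\sigma|^d\Big]+\rho_1|w|^d+\sum_{j=1}^r q_j|\eta_j|^{d/j}. \tag{4}
$$

By Young's inequality, the bracket is at least $(1-|a^\varepsilon|^d)|\nu|^d\ge0$, with equality in this bound exactly when

$$
a^\varepsilon(\eta)\,\nu=-\lambda\sigma. \tag{5}
$$

The cost on $[t,T]$ equals $P(t)|\sigma(t)|^d+\int_t^Te$. Along the chosen minimizer, we define the *excess cost*

$$
W(t)=\int_t^Te .
$$

It is nonincreasing. By the principle of optimality, it is at most the integral of $e$ along any admissible continuation from the state at time $t$.

If $\eta(0)=0$ and $\varepsilon$ is small, the unique minimizer is $\eta\equiv0$ with $\dot{\bar\sigma}=\bar\nu=-\lambda\bar\sigma$. By Lemma 1, all minimizers converge uniformly to this one as $(\varepsilon,\eta(0))\to0$. Set

$$
\tau_0=\tfrac13\min\{1,\delta,T-\delta\},\qquad T'=\delta+2\tau_0<T.
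$$

From now on, the prediction starts in $\mathcal C$, with $\kappa$ and $\varepsilon_0$ small. Then $W(0)$ and $\max|\eta|$ are as small as we wish. On $[0,T']$ we have $\nu\asymp1$, $-\sigma\asymp1$, and, by (A2),

$$
-\dot W=e\ge c\Big(\chi\varepsilon^2\eta_1^2+|w|^d+\sum_j|\eta_j|^{d/j}\Big). \tag{6}
$$

All comparison maneuvers below use the speed (5), for which

$$
e\le C\Big(1-a^\varepsilon(\eta)+|w|^d+\sum_j|\eta_j|^{d/j}\Big). \tag{7}
$$

Their normalized inputs are bounded, so they are admissible for small $\varepsilon_0$.

## 3 Estimates for a single prediction

To examine the lateral motion on a time scale $\tau\in(0,\tau_0]$, put $Y=\Lambda_\tau^{-1}\eta$ and $h=\varepsilon\tau$. Then

$$
\tau\dot Y_1=w,\qquad \tau\dot Y_j=\nu\, b_j^h(Y),\qquad |\eta_j|^{d/j}=\tau^d|Y_j|^{d/j}. \tag{8}
$$

All constants are independent of $\tau$. The first estimate bounds the cost of steering onto the axis.

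**Lemma 2.** *If $t\le T'-\tau$ and $|Y(t)|\le A\le c$, then $W(t)\le CF_\tau(A)$, where*

$$
F_\tau(A)=\tau A^d+\chi\varepsilon^2\tau^3A^2+\tau^{d+1}A^p.
$$

*Proof.* With the speed (5), the variable $\xi=(\sigma-\sigma(t))/\tau$ grows at a rate comparable to $1/\tau$. It therefore reaches a fixed value $\xi_0>0$ by time $t+\tau$. As a function of $\xi$, the lateral state obeys

$$
\frac{\mathrm dY_1}{\mathrm d\xi}=u,\qquad \frac{\mathrm dY_j}{\mathrm d\xi}=\frac{b_j^h(Y)}{a^h(Y)},
$$

where $u$ is free and $|w|\le C|u|$.

For $h=0$, this is a chain of integrators. Choose $r$ smooth inputs on $[0,\xi_0]$ that steer it from zero to linearly independent endpoints, and let $u$ be a linear combination of them. The endpoint depends smoothly on $h$, the initial state, and the coefficients, and it vanishes when the last two do. The implicit function theorem yields coefficients of size $O(A)$ for which the endpoint is zero.

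During this maneuver, $|Y|+|w|\le CA$. Afterwards, $w=0$ gives $e=0$. The claim follows from (3), (7), and $d/j\ge p$. ∎

Conversely, a small cost on a time window forces the state to be small.

**Lemma 3.** *Let $I=[t,t+\tau]\subseteq[0,T']$ and suppose that $m=\tau^{-1}\int_Ie\le c\tau^d$. Then*

$$
\max_I|Y|\le C\big(\tau^{-r}m^{1/p}+m^{1/d}\big).
$$

*If $\chi=1$, then also*

$$
\max_I|\hat Y|+\min_I|Y_1|\le C\big(\tau^{-r}m^{1/p}+m^{1/2}/(\varepsilon\tau)\big).
$$

*Proof.* By (6) and (8), we have $\sum_j|Y_j|^{d/j}\le Cm/\tau^d$ at some time in $I$, and $\int_I|\dot Y_1|\le Cm^{1/d}$. Both bounds are small, so Gronwall's inequality keeps $|Y|\le1$ on $I$.

Use $\xi=\tau^{-1}\int_t\nu$ as the independent variable. It ranges over an interval of length comparable to one, on which $\mathrm dY_j/\mathrm d\xi=Y_{j-1}+O(h|Y|)$ for $j\ge2$. Repeated integration gives

$$
Y_r=\sum_{i=0}^{r-1}Y_{r-i}(t)\frac{\xi^i}{i!}+O\big(m^{1/d}+h\max_I|Y|\big).
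$$

The coefficients of a polynomial of bounded degree are controlled by its $L^1$ norm. Hence $|Y(t)|$, and by Gronwall's inequality also $\max_I|Y|$, is at most

$$
C\big(\|Y_r\|_{L^1(\mathrm d\xi)}+m^{1/d}+h\max_I|Y|\big).
$$

The last term can be absorbed, and (6) gives $\|Y_r\|_{L^1}\le C\tau^{-r}m^{1/p}$. This proves the first estimate.

For the second, end the sum at $i=r-2$. The remainder is then $O(\|Y_1\|_{L^1}+h\max_I|\hat Y|)$, and (6) gives $\|Y_1\|_{L^1}\le Cm^{1/2}/(\varepsilon\tau)$. The same argument applies. ∎

With $\tau=\tau_0$, the two lemmas give the rough bounds

$$
c|\eta(t)|^d\le W(t)\le C|\eta(t)|,\qquad 0\le t\le\delta. \tag{9}
$$

With a time scale adapted to $W$, they give a decay estimate. For $W>0$, define

$$
\tau_1(W)=W^{\frac{r-1}{rd+r-1}},\qquad
\tau_2(W)=\big(\chi\varepsilon^2W^{2/p-1}\big)^{\frac1{2r-3+2/p}},\qquad
\tau_*=\max\{\tau_1,\tau_2\}.
$$

**Lemma 4.** *If $t\le\delta$, $W(t)>0$, and $\tau=\tau_*(W(t))\le\tau_0$, then $W(t+\tau)\le(1-c)W(t)$.*

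*Proof.* Define $A$ by $W(t)=\tau^{d+1}A^p$. The inequalities $\tau\ge\tau_1$ and $\tau\ge\tau_2$ are equivalent to

$$
\tau A^d\le W(t)\qquad\text{and}\qquad\chi\varepsilon^2\tau^3A^2\le W(t),
$$

respectively, and one of them is an equality. In particular, $A\le1$ and $F_\tau(A)\le3W(t)$.

Write $W(t+\tau)=(1-\vartheta)W(t)$ and suppose that $\vartheta$ is small. Lemma 3 applies with $m=\vartheta\tau^dA^p$, so that $\tau^{-r}m^{1/p}=\vartheta^{1/p}A$. Depending on which equality holds, either $m^{1/d}=\vartheta^{1/d}A$ or $m^{1/2}/(\varepsilon\tau)=\vartheta^{1/2}A$. In both cases, $|Y(t')|\le C\vartheta^{1/d}A$ at some $t'\in[t,t+\tau]$. Lemma 2 now gives

$$
(1-\vartheta)W(t)\le W(t')\le C\vartheta^{1/d}F_\tau(A)\le C\vartheta^{1/d}W(t).
$$

Thus $\vartheta$ is bounded away from zero. ∎

For lower bounds, the directly actuated coordinate needs separate treatment, because it can relax much faster than the others. Let $\chi=1$ and define

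$$
\tau_{\mathrm f}=\big(|\eta_1|^{d-2}/\varepsilon^2\big)^{1/d},\qquad
G=\tau_{\mathrm f}\,\varepsilon^2\eta_1^2=\varepsilon^{2-2/d}|\eta_1|^{3-2/d},
$$

$$
S=\varepsilon^2\tau^3|\hat Y|^2,\qquad B=|\hat Y|+(\tau_{\mathrm f}/\tau)|Y_1|.
$$

Here $\tau_{\mathrm f}$ and $G$ are the duration and the cost of the fast relaxation, and $B$ bounds the size of the state after it. Direct substitution shows that

$$
\varepsilon^2\eta_1^2=(\varepsilon\tau_{\mathrm f})^{2d/(d-2)},\qquad\text{and}\qquad
\varepsilon^2\tau^3B^2\le2(S+G)\ \text{ if }\tau_{\mathrm f}\le\tau. \tag{10}
$$

**Lemma 5.** *Let $\chi=1$ and evaluate all quantities at a time $t\le\delta$.*

*(i) It holds that $W\ge c\min\{1,\tau_{\mathrm f}\}\,\varepsilon^2\eta_1^2$.*

*(ii) If $\tau_{\mathrm f}\le\tau$ and $|Y|\le c$, then $W\le C(G+F_\tau(B))$.*

*(iii) If in addition $\tau=\tau_0$, then $W\le C(G+\varepsilon^4B^2+B^p)$.*

*Proof.* If $|\eta_1|$ stays above half its initial value on $[t,t+\tau_0]$, then (i) follows from (6). Otherwise, (6) and Young's inequality give $e\ge c|\varepsilon\eta_1|^{2-2/d}|\dot\eta_1|$, and integration yields $W\ge cG$.

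For the upper bounds, first apply $w=-\eta_1(t)/\tau_{\mathrm f}$ for the duration $\tau_{\mathrm f}$, skipping this phase if $\eta_1(t)=0$. During it, $|\eta_1|^d\le|w|^d=\varepsilon^2\eta_1(t)^2$, and Gronwall's inequality gives $|\hat Y|\le CB$. By (3) and (7), the phase costs at most

$$
C\big(G+\tau h^4B^2+\tau^{d+1}B^p\big),
$$

and it ends with $\eta_1=0$. Continuing with the maneuver from Lemma 2 proves (ii). For (iii), continue instead with $w=0$ until time $T$. Then $\eta_1=0$ and $|\hat\eta|\le CB$ throughout, so $e\le C(\varepsilon^4B^2+B^p)$. ∎

## 4 The final approach in closed loop

These estimates determine the behavior of the receding horizon scheme.

**Theorem 1.** *Consider a vehicle satisfying (A1) and (A2), the cost (2) with $d>r$, and any $T>\delta>0$. There are $\kappa,\varepsilon_0>0$ such that every closed-loop trajectory starting in $\mathcal C$ satisfies $-\dot s/s\asymp1$ and has the following properties.*

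*(a) If $d<2r$, then $y(t)=0$ for all $t\ge\delta$.*

*(b) If $d=2r$, then either the trajectory lands, or*

$$
\log(1/M)\asymp|s|^{-1/(r-1)}\quad\text{for all large }t.
$$

*(c) If $d>2r$ and $\beta=2r/(d-2r)$, then either the trajectory lands, or*

$$
M\asymp|s|^\beta\quad\text{for all large }t,\qquad\text{and}\qquad
0<\limsup_{t\to\infty}\frac{|y_r|}{|s|^{r+\beta}}<\infty.
$$

*In cases (b) and (c), every point $(s,0)\in\mathcal C$ is a Lebesgue density point of an open set of initial states from which no trajectory lands.*

*For the chained system, by contrast, $-\dot s/s\asymp1$ and the conclusion of (a) hold for every $d>r$. If $\mathcal U=\mathbb R^2$, one may then take $\varepsilon_0=\infty$.*

*Proof.* We write $o(1)$ for quantities that tend to zero uniformly as $\varepsilon\to0$. For $p>2$, note that $\beta=2/(p-2)$ and $p\beta=2+2\beta$.

**Step 1: One sampling interval.** Apply Lemma 4 repeatedly, with $t_0=0$ and $t_{i+1}=t_i+\tau_*(W(t_i))$, stopping if $W$ vanishes. The values $W(t_i)$ decrease at least geometrically. A sum of their positive powers is therefore bounded by a multiple of its first term, and a sum of their negative powers by a multiple of its last term. Since $W(0)$ is small, we may assume that $\sum_i\tau_1(W(t_i))\le\delta/2$.

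If $p<2$ or $\chi=0$, the same bound holds for $\tau_2$. Hence $W(\delta)=0$, and so $y(\delta)=0$. All later minimizers stay on the axis. This proves (a) and the claim for the chained system, whose unconstrained normalized problem does not depend on $\varepsilon$.

If $p=2$, then $\tau_2=\varepsilon^{1/(r-1)}$, so at least $\lfloor\delta/(2\tau_2)\rfloor$ steps fit into $[0,\delta]$.

If $p>2$, let $W_*=K\varepsilon^{p\beta}$. The number $\tau_2(W_*)$ is independent of $\varepsilon$ and tends to zero as $K\to\infty$. For a large fixed $K$, the steps that start with $W\ge W_*$ satisfy the hypothesis of Lemma 4 and last at most $\delta/2+C\tau_2(W_*)\le\delta$ in total.

In these two cases we obtain, at $t=\delta$,

$$
W(t)\le\exp\big(-c\,\varepsilon^{-1/(r-1)}\big)\quad(p=2),\qquad\quad W(t)\le C\varepsilon^{p\beta}\quad(p>2). \tag{11}
$$

By (9), the next sampled state lies in $\mathcal C$ if $\varepsilon_0$ is small enough for the chosen $\kappa$. All estimates thus hold in every sampling interval. In particular, $-\dot s/s\asymp1$, and both $\varepsilon$ and $E$ tend to zero along the closed loop.

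**Step 2: Upper bounds.** For the rest of the proof, $\chi=1$ and $p\ge2$. Fix the time scale

$$
\tau=\varepsilon^{1/(r-1)}\quad(p=2),\qquad\quad\tau=\tau_0\quad(p>2).
$$

Suppose that a bound of the form (11), with any fixed constants, holds at some time $t\le\delta$. We claim that, at this time,

$$
\tau_{\mathrm f}/\tau=o(1),\qquad|Y|=o(1),\qquad F_\tau(B)\le C\varepsilon^2\tau^3B^2,\qquad G+S\le C\varepsilon^{p\beta}\ \text{ if }p>2. \tag{12}
$$

For $p=2$, (9) shows that $\eta$ is smaller than every power of $\varepsilon$. Together with $\tau^{d+1}=\varepsilon^2\tau^3$, this gives (12).

For $p>2$, (9) gives $|Y|=o(1)$. Since $2d/(d-2)<p\beta$, Lemma 5(i) and (10) give $\tau_{\mathrm f}=o(1)$, and then $G\le CW$. Lemma 3 gives $|\hat\eta|\le C(W^{1/p}+W^{1/2}/\varepsilon)\le C\varepsilon^\beta$. Thus $G+S\le C\varepsilon^{p\beta}$, and $B\le C\varepsilon^\beta$ by (10). Hence $B^d\le B^p\le C\varepsilon^2B^2$, which completes (12).

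Lemma 5, (10), and (12) now imply

$$
cG\le W\le C(G+S). \tag{13}
$$

When the normalization is renewed at a sampling instant, each of $\varepsilon,\tau,\tau_{\mathrm f},|Y_j|,B,G,S$ changes by a factor between two positive constants. So (12) remains true. The excess $W(0)$ of the new prediction therefore obeys a bound of the form (11). For $p=2$, this follows by using (9) before and after the sampling instant. For $p>2$, it follows from Lemma 5(ii).

Fix the constants in this last bound, and call a sampling interval *fine* if its $W(0)$ satisfies it. Every interval except possibly the first is fine. Since $W$ is nonincreasing, (12) and (13) hold throughout a fine interval. The upper bounds on $M$ in (b) and (c) follow from (9) and from $S\le C\varepsilon^{p\beta}$, respectively.

**Step 3: Persistence of the lateral error.** From here on, $t$ denotes closed-loop time, and normalized quantities refer to the latest sampling instant. Put $\Phi=G+S$. If $t$ lies in a fine interval and $t\le t'\le t+\tau$, then

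$$
\Phi(t')+\int_t^{t'}\varepsilon^2\eta_1^2\le C\Phi(t). \tag{14}
$$

To see this, first let $t$ and $t'$ lie in the same interval. By (6) and (13), both $G(t')$ and the integral are at most $CW(t)\le C\Phi(t)$. Moreover, (8) and Gronwall's inequality give

$$
|\hat Y(t')-\hat Y(t)|\le\frac C\tau\int_t^{t'}\big(|Y_1|+|\hat Y(t)|\big). \tag{15}
$$

Since $\varepsilon^2\eta_1^2=\varepsilon^2\tau^2Y_1^2$, the Cauchy–Schwarz inequality yields $S(t')\le C\Phi(t)$. The argument also works for windows of length $C\tau$. If the window contains a sampling instant, we apply it on both sides of that instant. Estimate (15) then remains valid if the normalization at time $t$ is kept throughout.

Call a time in a fine interval *settled* if $G\le S$ and $S>0$. Let $t$ be settled and let $c_1\in(0,1)$ be a small constant. In the normalization at time $t$, (14) and (15) give

$$
|\hat Y(t')-\hat Y(t)|\le C\sqrt{c_1}\,|\hat Y(t)|\le\tfrac12|\hat Y(t)|,\qquad t\le t'\le t+c_1\tau.
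$$

By (14), the second half of this window contains a time at which $|Y_1|\le C|\hat Y|$. At that time,

$$
G/S=(\tau_{\mathrm f}/\tau)\,Y_1^2/|\hat Y|^2=o(1),
$$

so it is settled again if $\varepsilon_0$ is small.

One settled time therefore generates a sequence of settled times $t_i\to\infty$ such that

$$
\begin{gathered}
\tfrac12c_1\tau\le t_{i+1}-t_i\le c_1\tau,\qquad |\hat Y|\asymp|\hat Y(t_i)|\ \text{ on }[t_i,t_{i+1}],\\
|Y_1(t_i)|\le C|\hat Y(t_i)|,\qquad G(t_i)=o(1)\,S(t_i).
\end{gathered} \tag{16}
$$

In particular, such a trajectory never lands.

**Step 4: The exceptional trajectories.** Suppose that a fine interval contains no settled time. Then $S\le G$ on it, so $W\le CG$. Put $g=\varepsilon^{2d/(d-2)}$ and $n=1+2d/(d-2)$. By (10) and (6), we have $G=g\tau_{\mathrm f}^n$ and $-\dot W\ge cg\tau_{\mathrm f}^{n-1}$. As long as $W>0$, it follows that

$$
\frac{\mathrm d}{\mathrm dt}(W/g)^{1/n}\le-c.
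$$

Initially, $(W/g)^{1/n}\le C\tau_{\mathrm f}=o(1)$. Hence $W$ vanishes within the interval, and the trajectory lands. Every trajectory that does not land thus has a sequence as in (16).

Now fix $(s,0)\in\mathcal C$. By (9), the first interval is fine for all initial states in a neighborhood of this point. There, time zero is settled on the open set

$$
|y_1|^{3-2/d}<c_s|\hat y|^2,
$$

with some $c_s>0$ depending on $s$. In a ball of radius $R$ about $(s,0)$, the complement of this set satisfies $|\hat y|=O(R^{3/2-1/d})$. Since $d>2$, its relative volume tends to zero with $R$. This proves the density statement.

**Step 5: The lower bound for $p=2$.** Consider a trajectory that does not land. Since $-\dot s/s\asymp1$, the number of times $t_i\le t$ is at most

$$
1+C\int_0^t\tau^{-1}\le C|s(t)|^{-1/(r-1)}.
$$

By (16), $|\hat Y|$ loses at most a fixed factor in each step. As $M\ge c\tau^r|\hat Y|$, we obtain $\log(1/M)\le C|s|^{-1/(r-1)}$ for large $t$. This proves (b).

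**Step 6: The lower bound for $p>2$.** Again consider a trajectory that does not land. Let $\varepsilon_k$ and $\hat\eta_k$ be the values at the start of the $k$th interval, and put $X_k=|\hat\eta_k|$. Suppose that $k$ is large and that $X_k\le\mu\varepsilon_k^\beta$, with a small $\mu>0$ to be chosen.

The preceding interval contains some $t_i$. By (16), at that time $B\le CX_k$ and $G=o(1)\varepsilon_k^2X_k^2$. Lemma 5(iii) gives

$$
W(t_i)\le C\zeta\varepsilon_k^2X_k^2,\qquad\zeta=\mu^{p-2}+o(1).
$$

By (13) and the monotonicity of $W$, the same bound holds for $G$ at time $k\delta$. Then $B\le CX_k$ there by (10). A second use of Lemma 5(iii) bounds the excess of the new prediction by $C\zeta\varepsilon_k^2X_k^2$. By (6), the integral of $\eta_1^2$ over the $k$th interval is at most $C\zeta X_k^2$.

Let $N$ be the matrix of size $r-1$ with ones directly below the diagonal and zeros elsewhere. By (3),

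$$
\dot{\hat\eta}=\nu N\hat\eta+O(|\eta_1|+\varepsilon|\hat\eta|).
$$

Put $\gamma=|\bar\sigma(\delta)|\in(0,1)$. By Lemma 1, $\varepsilon_{k+1}/\varepsilon_k\to\gamma$, and the integral of $\nu$ over the interval tends to $1-\gamma$. Therefore,

$$
\hat\eta_{k+1}=\Gamma\hat\eta_k+O\big(\sqrt\zeta+o(1)\big)X_k,\qquad
\Gamma=\operatorname{diag}(\gamma^{-2},\dots,\gamma^{-r})\,\exp\big((1-\gamma)N\big).
$$

The matrix $\Gamma$ is triangular with all eigenvalues greater than one. Hence there is a norm with $|\Gamma x|_*\ge(1+c)|x|_*$ for all $x$. For small $\mu$ and large $k$, we conclude that $|\hat\eta_{k+1}|_*\ge|\hat\eta_k|_*$.

The positive ratio $|\hat\eta_k|_*/\varepsilon_k^\beta$ thus grows by a fixed factor whenever it is below a fixed threshold. By (16), it never falls by more than a fixed factor in one interval. It is therefore eventually bounded below by a positive constant, and (16) extends this bound to all large times. Hence $M\asymp|s|^\beta$.

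Finally, regard $\hat\eta/\varepsilon^\beta$ on successive sampling intervals as functions on $[0,\delta]$. They are bounded in $H^1$, because (6) and (11) give $\int\eta_1^2\le C\varepsilon^{2\beta}$. A subsequence converges uniformly to a nowhere vanishing function $(Z_2,\dots,Z_r)$ with $\dot Z_j=\bar\nu Z_{j-1}$ for $j\ge3$. If $Z_r$ vanished identically, so would all components. Thus $\limsup|y_r|/|s|^{r+\beta}>0$, which completes (c). ∎

The threshold has a mechanical explanation. A misaligned wheel wastes a fraction of its speed, of order $y_1^2$. Since the controller values progress along the axis, it behaves as if the cost contained the quadratic penalty $\varepsilon^2\eta_1^2$ in (6). This penalty is of higher order under the dilations, so the nilpotent approximation discards it. However, the error $\eta$ tends to zero as well. Removing a small error of size $X$ in unit time gains about $X^p$ and costs about $\varepsilon^2X^2$. For $p<2$, the correction pays off however small $X$ is. For $p>2$, it stops paying off at $X\approx\varepsilon^{2/(p-2)}$.

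The cone in Theorem 1 may be narrow, but a much wider one can be steered into it by tuning.

**Corollary 1.** *Let the assumptions of Theorem 1 hold, let $K>0$, and let $\mu>0$ be sufficiently small. Replace $\rho_1$ by $\mu^d\rho_1$ and $q_j$ by $\mu^{d/j}q_j$ for $1\le j\le r$. Then every closed-loop trajectory with $E(0)\le K$ and sufficiently small $|s(0)|>0$ lies, at time $\delta$, in the cone $\mathcal C$ of the new cost.*

*Proof.* For the unconstrained chained system, the substitution $(y,\omega)\mapsto(\mu y,\mu\omega)$ turns the new optimal control problem into the old one. If $\mu K$ is below the aperture $\kappa$ of that problem, Theorem 1 shows that every normalized minimizer has $\eta(\delta)=0$ and $-\sigma(\delta)\asymp1$. By Lemma 1 for the new cost, the vehicle then satisfies $E(\delta)\to0$ and $|s(\delta)|\asymp|s(0)|$ as $s(0)\to0$, uniformly for $E(0)\le K$. ∎

**Remark.** Theorem 1 eventually applies to every trajectory along which $s\to0$ and $E\to0$, wherever it starts. Some restriction is necessary. If only $y_1$ is nonzero initially, the optimal speed is zero, and the vehicle never drives along the axis.

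## 5 Consequences for wheeled vehicles

### 5.1 Unicycle

For the unicycle, $s$ and $y_2$ are the Cartesian coordinates and $y_1$ is the heading, so that $a=\cos y_1$ and $b_2=\sin y_1$. The cost used in [1, 3] has $d=4$ and lies exactly at the threshold. In this case, the decay law can be made explicit.

**Theorem 2.** *For the unicycle with $d=4$, every closed-loop trajectory that starts in $\mathcal C$ and does not land satisfies*

$$
\log|y_2(t)|=-(1+o(1))\sqrt{\frac{q_2}{2\rho_0}}\int_0^t\frac{\mathrm dt'}{|v(t')|}\qquad\text{as }t\to\infty.
$$

*Proof.* Here $\tau=\varepsilon$, $y_1=\varepsilon^2Y_1$, and $y_2=\varepsilon^4Y_2$. Take the times $t_i$ from (16). Along the prediction in force at $t_i$, set

$$
\xi=(t-t_i)/\varepsilon,\qquad f_i(\xi)=Y_2/Y_2(t_i),\qquad \widetilde W_i=W(t_i)/\big(\varepsilon^5Y_2(t_i)^2\big).
$$

The numbers $\widetilde W_i$ are bounded by (13). From any subsequence, extract one with $\nu(t_i)\to\nu_*>0$. By Lemma 1, $\nu\to\nu_*$ uniformly on bounded $\xi$-intervals. Since $1-\cos^4y_1=(2+o(1))y_1^2$, the lower bound on the bracket in (4) gives, on such intervals,

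$$
\frac{e}{\varepsilon^4Y_2(t_i)^2}\ge\big(2\rho_0\nu_*^2+o(1)\big)(f_i')^2+q_2f_i^2.
$$

A further subsequence of $f_i$ therefore converges locally uniformly to a function $f_*$ with $f_*(0)=1$. By weak lower semicontinuity,

$$
J(f_*)\le\liminf\widetilde W_i,\qquad\text{where } J(f)=\int_0^\infty\big(2\rho_0\nu_*^2(f')^2+q_2f^2\big)\,\mathrm d\xi.
$$

Conversely, let $f$ be smooth with compact support in $[0,\infty)$ and $f(0)=1$. With the speed (5), the unicycle can follow the graph

$$
y_2=y_2(t_i)\,f\big((s-s(t_i))/(\nu_*\varepsilon^2)\big),
$$

provided that $f'(0)$ matches its heading. The required slope is bounded by (16). It can be matched by adding a bounded multiple of a fixed smooth, compactly supported function $\varphi$ with $\varphi(0)=0$, $\varphi'(0)=1$, and $J(\varphi)$ arbitrarily small.

Along this maneuver, the quartic lateral terms in (4) are $O(Y_2(t_i)^4)$. They are negligible because $Y_2(t_i)$ is smaller than every power of $\varepsilon$. Hence $\limsup\widetilde W_i\le J(f)$. By density, $f_*$ minimizes $J$ subject to $f(0)=1$, which means that

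$$
f_*(\xi)=\exp\Big(-\sqrt{q_2/(2\rho_0)}\;\xi/\nu_*\Big).
$$

Since $\mathrm dt/|v|=\mathrm d\xi/\nu$, the asserted formula holds for the increments over the steps $[t_i,t_{i+1}]$ that contain no sampling instant. Up to time $t$, there are $O(t)$ other steps, and each contributes $O(1)$ to both sides. They are negligible, because $\int_0^t|v|^{-1}\asymp1/|s(t)|$ grows exponentially. ∎

The leading term contains neither the heading weight $q_1$ nor the steering weight $\rho_1$. The final alignment is governed by the lateral weight, the speed weight, and the speed itself.

### 5.2 Kinematic car and trailer systems

The table lists the conclusions of Theorem 1 for the costs in [1]. It refers to trajectories that start in $\mathcal C$ and do not land. The order of contact is the exponent $r+\beta$ in Theorem 1(c).

| Vehicle | $r$ | Degree $d$ | Final approach |
|---|---|---|---|
| Car or one trailer | 3 | 12, as derived | contact of order $4$ |
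| Car or one trailer | 3 | 6, after cancellation | $\log(1/M)\asymp\lvert s\rvert^{-1/2}$ |
| Two trailers | 4 | 48, as derived | contact of order $21/5$ |
| Two trailers | 4 | 12, after cancellation | contact of order $6$ |

Cancelling the exponents, which was done in [1] for numerical reasons, thus strictly improves the asymptotic alignment. A further reduction gives exact alignment in finite time from all of $\mathcal C$, with a cost that is still continuously differentiable. One may take $d=3$ for the unicycle, $d=5$ for the car or one trailer, and $d=6$ for two trailers. The price is that the smallest exponent falls below two, so the cost is no longer twice differentiable.

## 6 Conclusions

Although the degree of a tailored cost does not affect the existence of a stabilizing horizon, it changes the final approach qualitatively. For the considered vehicles and $d>r$, all trajectories from a small cone around the axis land if and only if $d<2r$. For $d\ge2r$, the rates on the trajectories that do not land are determined up to constants. The threshold is caused by a term that the nilpotent approximation omits.

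The analysis has three limits. It does not decide which maneuvers starting at $s=0$, such as parallel parking, enter the cone. The landing states for $d\ge2r$ are shown to have density zero at the axis, but not to form a null set. Finally, the results concern exact minimizers in continuous time. The zero-order hold used in the experiments of [1] restricts the short maneuvers needed for $d\le2r$ and requires a separate analysis.

## Appendix A: The assumptions for the considered vehicles

Let $(x_1,x_2)$ be the position, $\theta$ the heading, and $s=x_1$. The coordinates below agree with those of [1] up to signs, so they give the same costs. The symbol $O_k$ denotes a function whose Taylor monomials in $y$ have weighted degree at least $k$. All coefficients are trigonometric polynomials in linear functions of $y$ and are therefore globally Lipschitz.

### A.1 Unicycle and kinematic car

For the unicycle, $y=(\theta,x_2)$, $a=\cos y_1$, and $b_2=\sin y_1$. Both assumptions are immediate.

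For the front-wheel driven car with wheelbase $L$ and steering angle $\phi$, take $y=(\phi,L\theta,Lx_2)$. Then

$$
a=\cos y_1\cos(y_2/L),\qquad b_2=\sin y_1,\qquad b_3=L\cos y_1\sin(y_2/L)=y_2+O_4.
$$

Near zero, $1-a\ge1-\cos y_1$, which gives (A2). The rear-wheel driven car does not satisfy (A2) and is not covered.

### A.2 Unicycle with one or two trailers

The quantities $y_1$, $y_2$, $a$, and $b_2$ are those of the unicycle. Let $L_i$ and $\theta_i$ be the trailer lengths and orientations, and put $D=x_2-L_1\theta_1$. The kinematics give

$$
\dot D=\big(\sin\theta-\sin(\theta-\theta_1)\big)v,\qquad
L_2\dot\theta_2=\cos(\theta-\theta_1)\sin(\theta_1-\theta_2)\,v.
$$

For one trailer, $y_3=L_1D$. Then $L_1\theta_1=y_2+O_3$, and $b_3=L_1\theta_1+O_4=y_2+O_3$.

For two trailers,

$$
y_3=(L_1+L_2)D-L_2^2\theta_2,\qquad y_4=L_1L_2(D-L_2\theta_2).
$$

Solving these linear relations gives $L_1L_2\theta_2=y_3+O_4$ and $L_1\theta_1=y_2+O_3$. The coefficients of $v$ in $\dot D$ and $L_2\dot\theta_2$ are therefore $\theta_1+O_4$ and $\theta_1-\theta_2+O_4$. It follows that

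$$
b_3=L_1\theta_1+L_2\theta_2+O_4=y_2+O_3,\qquad b_4=L_1L_2\theta_2+O_4=y_3+O_4,
$$

which is (A1).
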